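# When Consensus Destabilizes Bilevel Learning: A Cube-Root Law for the Step Size of INTERACT

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for decentralized bilevel learning mix the outer variables over a network and update each private inner variable by one gradient step. We ask whether these two operations can destabilize each other when neither is harmful alone. For convex $L$-smooth hyperobjectives with exact inner solves, the outer step size $\alpha$ need not depend on the spectral gap $\gamma$. We show that one inner step of normalized size $\beta$ destroys this property.

Our contributions are three-fold. i) The largest safe step size of the INTERACT algorithm satisfies $\alpha L=(2+o(1))(\beta^2\gamma)^{1/3}$ as $\gamma/\beta\to0$. Below this value it converges on every network and every convex instance. Above it, it diverges on rings, even when all agents have strongly convex quadratic hyperobjectives with the same minimizer. ii) No exact linear protocol restores a network-independent step size. iii) Without convexity, the best rate of INTERACT is $\Theta(L(\kappa+1/\gamma)/T)$, where $\kappa$ is the inner condition number. This improves the known $\gamma^{-2}$ dependence.

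## 1 Introduction

In decentralized bilevel learning, agents train a shared outer model while each fits a private inner model. The INTERACT algorithm of Liu, Zhang, Khanduri, Lu and Liu [1] treats these variables differently. The outer variable is mixed and its gradient is tracked. The inner variable stays local and takes one gradient step per round, so it lags behind its optimum.

Existing analyses bound the lag and the disagreement, and then shrink the outer step size until both are small. They do not show whether the two errors actually interact. The convex case isolates this issue. A lone agent with a lagging inner variable can use $\alpha L\asymp\beta$, and a network without lag can use $\alpha L\asymp1$, however poorly it is connected. This suggests the following question.

> *If a step size works for every agent alone, and works on the network when the inner problems are solved exactly, does it work for INTERACT?*

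It does not, and we determine how much smaller the step size must be.

- **A sharp threshold.** For convex hyperobjectives, the threshold is $\alpha L\asymp\min\{\beta,(\beta^2\gamma)^{1/3}\}$, with asymptotic constant exactly $2$ (Theorems 2 and 3). The convergence result is global and allows nonquadratic objectives at both levels.
- **An obstruction for all exact linear protocols.** Replacing gradient tracking by any other such protocol still forces $\alpha$ to vanish polynomially in $\gamma$ (Theorem 4). NIDS, known for its network-independent step size, needs $\alpha L=O(\gamma+\beta\sqrt\gamma)$. For fixed $\beta$, it is thus polynomially less stable than INTERACT.
- **The tight nonconvex rate.** In the setting of [1], INTERACT needs $O((\kappa^4+\kappa^3/\gamma)\epsilon^{-1})$ rounds. The underlying bound is tight in $L$, $\kappa$ and $\gamma$ (Theorem 1 and Corollary 2).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 prove the convergence and divergence results, and Section 6 concludes.

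## 2 Related Work

**Table 1.** Order of the safe values of $\alpha L$ for gradient tracking. The middle column shows only the dependence on $\gamma$.

| Hyperobjectives | Exact inner solves | One inner step [1, 2] | One inner step (this paper, tight) |
|---|---|---|---|
| Nonconvex | $\gamma$ [6] | $\gamma^2$ | $\min\{\beta,\gamma\}$ |
| Convex | $1$ ([8], Remark 1) | $\gamma^2$ | $\min\{\beta,(\beta^2\gamma)^{1/3}\}$ |

**1) Single-Loop Bilevel Methods:** The analysis in [1] requires $\alpha=O(\gamma^2)$. For the same personalized problem, the noise-free term in the rate of LoPA-GT [2] is $O(\kappa^8/(\gamma^2T))$. That method also avoids Hessian inversion, so its oracle is weaker than ours. SPARKLE [3] combines single-loop updates with several consensus protocols for a shared inner problem. For one agent, Ying, Wu and Liao [5] obtain $\kappa^4$ scaling. We know of no earlier necessary condition that couples the inner step size with the spectral gap.

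**2) Step Sizes over Networks:** For single-level problems, Koloskova, Lin and Stich [6] reduced the gap dependence of gradient tracking from quadratic to linear. With convex local objectives, NIDS [7], which is closely related to exact diffusion [9], admits a step size independent of the gap. So do several tracking variants [8].

**3) Feedback Analysis:** Our tools come from control theory. Small-gain arguments were used for gradient tracking in [10]. Lemma 2 is a particular Zames–Falb inequality [11], and our continuation argument is that of Megretski and Rantzer [12]. Such methods were brought to optimization in [13], and protocols are described by transfer functions in [14]. Stable units that oscillate after diffusive coupling go back to Turing and Smale [15]. What is new here is the choice of multiplier, the instance that matches it, and the resulting threshold.

## 3 System Model and Problem Formulation

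**1) Network Consensus Formulation:** There are $m$ agents, who solve
$$
\min_x\ \ell(x)=\frac1m\sum_{i=1}^m\ell_i(x),\qquad \ell_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y).
$$
We call $\ell_i$ a *hyperobjective*. The mixing matrix $M$ is symmetric and doubly stochastic. Its eigenvalue $1$ is simple, and its other eigenvalues are nonnegative, with maximum $\lambda=1-\gamma$. Nonnegativity holds for the weights used in the experiments of [1], and always holds for $(I+M)/2$. For one agent, set $\gamma=1$.

For a stacked vector $w=(w_i)$, write $|w|^2=\frac1m\sum_i\|w_i\|^2$, with the corresponding inner product. We identify the average $\bar w$ with its $m$ stacked copies and put $\tilde w=w-\bar w$. For sequences, $\|w\|_T^2=\sum_{t=0}^T|w_t|^2$. We also write $F(x)=(\nabla\ell_i(x_i))_i$ and $y^*(x)=(y_i^*(x_i))_i$.

**2) Motivating Example:** In meta-learning with least squares, $g_i$ is a training loss plus a penalty on $\|y-x\|^2$, and $f_i$ is a validation loss. Then $y_i^*$ is affine and each $\ell_i$ is convex, with a Hessian that differs between agents.

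## 4 Convergence of the INTERACT Algorithm

### 4.1 Algorithm Description

The approximate hypergradient [4] is
$$
\bar\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .
$$
It equals $\nabla\ell_i(x)$ at $y=y_i^*(x)$. Put $p_t=(\bar\nabla f_i(x_{i,t},y_{i,t}))_i$. Starting from $x_{i,0}=x^0$ and $u_0=p_0$, INTERACT iterates
$$
\begin{aligned}
x_{t+1}&=Mx_t-\alpha u_t,\\
y_{i,t+1}&=y_{i,t}-\beta\nabla_yg_i(x_{i,t},y_{i,t}),\\
u_{t+1}&=Mu_t+p_{t+1}-p_t .
\end{aligned}\tag{1}
$$
Let $\hat w(z)=\sum_tw_tz^{-t}$. On the eigenspace of $M$ with eigenvalue $\nu$, we have $\hat u=\frac{z-1}{z-\nu}\hat p$. Hence
$$
x=x_0-\alpha\mathbf Gp,\tag{2}
$$
where the strictly causal convolution $\mathbf G$ has symbol $G(z,\nu)=(z-1)/(z-\nu)^2$. We repeatedly use Parseval's identity and the bound
$$
|z-\nu|\ge\max\{1-\nu,\ |z-1|/2\}\qquad(|z|=1,\ 0\le\nu\le1).\tag{3}
$$

### 4.2 Convergence Results

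**1) Technical Assumptions:**

**Assumption 1.** Each $f_i$ is $C^1$, each $g_i$ is $C^2$, and:

- (a) $I\preceq\nabla^2_{yy}g_i\preceq\kappa I$ and $\|\nabla^2_{xy}g_i\|\le1$;
- (b) $\nabla\ell_i$ and all the maps $\bar\nabla f_i(x,\cdot)$ are $L$-Lipschitz;
- (c) $\ell^*=\inf\ell>-\infty$.

The constants $1$ in (a) are a choice of units. If the strong convexity modulus is $\mu_g$ and the mixed Hessian is bounded by $C_g$, measure $y$ in units of $C_g/\mu_g$ and $g_i$ in units of $C_g^2/\mu_g$. This multiplies the inner step size by $\mu_g$. The assumptions of [1] imply (b), with $L=O(\kappa^3)$ when their constants other than $\mu_g$ are of order one [1, 4]. Throughout, $0<\beta\le1/\kappa$.

**Assumption 2 (convex case).** Each $\ell_i$ is convex, and $\ell$ has a minimizer $x^*$.

**2) Convergence Metric:** With $e_t=y_t-y^*(x_t)$, let
$$
\mathfrak M_t=\|\nabla\ell(\bar x_t)\|^2+L^2|\tilde x_t|^2+L^2|e_t|^2 .
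$$
This is the metric of [1], weighted so that its terms have the same units.

**3) Supporting Lemmas:**

**Lemma 1 (inner lag).** Under Assumption 1,
$$
|p_t-F(x_t)|\le L|e_t|,\qquad |e_{t+1}|\le(1-\beta)|e_t|+|x_{t+1}-x_t| .
$$

*Proof.* The first bound follows from (b). By (a), the inner step is a $(1-\beta)$-contraction fixing $y^*(x_t)$, and $y^*$ is $1$-Lipschitz. ∎

We extend square-summable sequences by zero to negative times. Their norms and inner products are those of $\ell^2(\mathbb Z)$. Let $D$ be the noncausal convolution with symbol $d=|z-1|$, so that $\|D\xi\|$ is the norm of the increments of $\xi$.

**Lemma 2 (multiplier inequality).** Let $\Phi$ be convex and $\eta$-smooth with $\nabla\Phi(0)=0$. Let $\xi\in\ell^2$ and $q_t=\nabla\Phi(\xi_t)$. If $\Pi$ has symbol $d+\varphi(1-z^{-1})$ with $\varphi\ge0$, then
$$
\langle\Pi\xi,q\rangle\ge\eta^{-1}\|D^{1/2}q\|^2 .
$$

*Proof.* The Fourier series of $|\sin|$ gives
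$$
d=\sum_{k\ge1}c_k|z^k-1|^2,\qquad c_k=\frac4{\pi(4k^2-1)}>0.
$$
By cocoercivity of $\nabla\Phi$,
$$
\langle D\xi,q\rangle=\sum_{k\ge1}c_k\sum_{t\in\mathbb Z}\langle\xi_{t+k}-\xi_t,\,q_{t+k}-q_t\rangle\ge\eta^{-1}\langle Dq,q\rangle .
$$
By convexity, $\sum_t\langle\xi_t-\xi_{t-1},q_t\rangle\ge\sum_t(\Phi(\xi_t)-\Phi(\xi_{t-1}))=0$. ∎

**4) Main Results:**

**Theorem 1 (nonconvex case).** Under Assumption 1, if $\alpha L\le\min\{\beta,\gamma\}/16$, then
$$
\sum_{t\ge0}\mathfrak M_t\le\frac{2\mathfrak B_0}\alpha,\qquad \mathfrak B_0=\ell(x^0)-\ell^*+\frac{|F(x_0)|^2}L+L|e_0|^2 .
$$

**Theorem 2 (convex case).** Under Assumptions 1 and 2, suppose that
$$
(\alpha L)^3\le8\beta^2\gamma\,\Big(1-\frac\gamma4\Big)\Big(1-32\sqrt{\alpha L/\beta}\Big).\tag{4}
$$
Then, for a constant $C$ depending only on $\alpha L$, $\beta$ and $\gamma$,
$$
\sum_{t\ge0}\mathfrak M_t\le C\big(L^2\|x^0-x^*\|^2+L^2|y_0-y^*(x^*)|^2+|F(x^*)|^2\big).
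$$
In particular, this holds whenever $\alpha L\le\min\{\beta/4096,\ (\beta^2\gamma)^{1/3}\}$.

Taking $\beta=1/\kappa$ and the largest $\alpha$ in Theorem 1 gives the following.

**Corollary 1.** Under Assumption 1, INTERACT reaches $\frac1T\sum_{t<T}\mathfrak M_t\le\epsilon$ in $T=O(L(\kappa+1/\gamma)\mathfrak B_0/\epsilon)$ rounds.

### 4.3 Proofs of the Convergence Results

**Proof of Theorem 1.** Fix $T$ and put
$$
U=\|\bar p\|_T,\qquad X=\|\tilde x\|_T,\qquad E=L\|e\|_T,\qquad V^2=\sum_{t=1}^T|x_t-x_{t-1}|^2 .
$$
Let $J=|F(x_0)|/\sqrt\gamma+L|e_0|/\sqrt\beta$.

*Step 1) Lag and disagreement.* Lemma 1 gives $E\le LV/\beta+L|e_0|/\sqrt\beta$. Split $p_t$ into $F(x_0)$, $F(x_t)-F(x_0)$ and $p_t-F(x_t)$. The increments of the second part have norm at most $LV$. By (3) and $\sum_t\nu^{2t}\le1/\gamma$ for $\nu\le\lambda$,
$$
\|\tilde u\|_T\le\frac{|F(x_0)|}{\sqrt\gamma}+\frac{LV}\gamma+2E\le\frac{3V}{16\alpha}+2J .
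$$
Since $\bar x_{t+1}=\bar x_t-\alpha\bar p_t$, (1) and (3) also give
$$
X\le\frac\alpha\gamma\|\tilde u\|_T,\qquad V\le\alpha U+2\alpha\|\tilde u\|_T .
$$
It follows that $V/\alpha\le2U+8J$, and then $E+LX\le U/4+2J$.

*Step 2) Descent.* Smoothness gives
$$
\ell(\bar x_{t+1})\le\ell(\bar x_t)-\tfrac\alpha2\|\nabla\ell(\bar x_t)\|^2-\tfrac\alpha2(1-\alpha L)\|\bar p_t\|^2+\tfrac\alpha2\|\bar p_t-\nabla\ell(\bar x_t)\|^2 .
$$
The last norm is at most $L|e_t|+L|\tilde x_t|$. Summing, with $\Delta=\ell(x^0)-\ell^*$,
$$
\sum_{t\le T}\mathfrak M_t\le\frac{2\Delta}\alpha-\frac{15}{16}U^2+2(E+LX)^2\le\frac{2\Delta}\alpha+16J^2\le\frac{2\mathfrak B_0}\alpha .\qquad∎
$$

**Proof of Theorem 2.** Put
$$
\eta=\alpha L,\qquad\theta=\eta/\beta,\qquad\varphi=\theta(1+10\sqrt\theta),\qquad\Lambda=24+\frac{\varphi^2}{2\gamma(4-\gamma)} .
$$
Condition (4) forces $\sqrt\theta<1/32$, so $\varphi\le2\theta<1$. Since $\eta\le\theta$, it also gives
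$$
\eta\Lambda\le24\theta+(1+10\sqrt\theta)^2(1-32\sqrt\theta)\le1-11\sqrt\theta .\tag{5}
$$
The operator $\mathbf G$ is unbounded on the consensus subspace. For $\sigma\in(0,1]$, let $\mathbf G_\sigma$ have symbol $1/(z-1+\sigma)$ there and agree with $\mathbf G$ elsewhere. Below, $c$ and $C$ are positive constants that depend only on $\eta,\beta,\gamma$, and in particular not on $\sigma$.

*Step 1) A frequency inequality.* Let $\Pi$ be as in Lemma 2, and let $W=\min\{\Lambda d,52\}$. We claim that, on each eigenspace, the symbol $G$ of $\mathbf G_\sigma$ satisfies
$$
\operatorname{Re}(\Pi G)\ge\varphi d^2|G|^2-W\qquad(|z|=1,\ z\ne1).\tag{6}
$$
Write $s=z-1$, $a=1-\nu$ and $Z=1/G$. On the unit circle,
$$
\operatorname{Re}s=-d^2/2,\qquad\operatorname{Re}(1/s)=-1/2,\qquad\operatorname{Re}s^2=d^4/2-d^2 .
$$
For $a\in[\gamma,1]$ we have $Z=s+2a+a^2/s$. Therefore
$$
\begin{aligned}
\frac{\operatorname{Re}(\Pi G)}{|G|^2}&=d\operatorname{Re}Z-\varphi\operatorname{Re}(sZ)\\
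&=d\Big(2a-\frac{a^2}2-\frac{d^2}2\Big)+\varphi\Big(d^2-\frac{d^4}2+ad^2-a^2\Big)\\
&\ge\varphi d^2-\tfrac32d^3-a\big(\varphi a-(2-\tfrac a2)d\big)_+ .
\end{aligned}
$$
For $a=0$ we have $Z=s+\sigma$. This adds $\sigma(d+\varphi d^2/2)\ge0$, so the bound still holds.

It remains to bound the two subtracted terms, multiplied by $|G|^2$. By (3), $d|G|\le4$, so the first contributes at most $24d\le48$. The second vanishes for $a=0$. Otherwise it contributes at most $4$, because $a|G|\le2$. Since $|G|\le d/a^2$, it also contributes at most
$$
\frac d{a^3}\max_{d'\ge0}\ d'\big(\varphi a-(2-\tfrac a2)d'\big)=\frac{\varphi^2d}{2a(4-a)}\le\frac{\varphi^2d}{2\gamma(4-\gamma)} .
$$
This proves (6).

*Step 2) An a priori estimate.* Let $\Phi,\xi,q$ be as in Lemma 2, and let $\|b\|\le\theta\|D\xi\|$. Define
$$
w=q+b,\qquad r=\xi+\mathbf G_\sigma w,\qquad R=\|\tilde r\|+\|(z-1+\sigma)\bar r\| ,
$$
where $z$ acts as the forward shift. We claim that
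$$
\|D\xi\|+\|\tilde\xi\|+\sigma\|\bar\xi\|\le CR .\tag{7}
$$
Put $V=\|D\xi\|$ and $Q=\|D^{1/2}q\|$. Lemma 2 and $|\Pi|\le(1+\varphi)d$ give
$$
\langle\Pi\xi,w\rangle\ge Q^2/\eta-(1+\varphi)\theta V^2 .
$$
We have $\|W^{1/2}w\|\le\sqrt\Lambda\,Q+\sqrt{52}\,\theta V$ and $\mathbf G_\sigma w=r-\xi$. Hence (6) and Young's inequality give
$$
\langle\Pi\mathbf G_\sigma w,w\rangle\ge\varphi V^2-2\varphi V\|Dr\|-(1+7\sqrt\theta)\Lambda Q^2-52\Big(1+\frac1{7\sqrt\theta}\Big)\theta^2V^2 .
$$
Add the last two displays. The coefficient of $Q^2$ is positive by (5). The coefficient of $V^2$ is at least $\theta^{3/2}(10-\frac{52}7-54\sqrt\theta)>0$. Thus
$$
c(Q^2+V^2)\le\langle\Pi r,w\rangle+2V\|Dr\| .
$$
By (3), $\|Dr\|\le2R$. Treating $\tilde r$ and $\bar r$ separately,
$$
|\langle\Pi r,w\rangle|\le3\|\tilde r\|\,\|D^{1/2}w\|+2\|(z-1+\sigma)\bar r\|\,\|D\mathbf G_\sigma w\|\le CR(Q+V+R).
$$
So $Q+V\le CR$. Off the consensus subspace, $|G|\le\sqrt{2d}/\gamma^2$, which gives $\|\tilde\xi\|\le\|\tilde r\|+C\|D^{1/2}w\|\le CR$.

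Finally, the sequence
$$
\sigma\bar\xi+\bar q=(z-1+\sigma)\bar r-(z-1)\bar\xi-\bar b
$$
has norm at most $CR$. Monotonicity and Lipschitz continuity of $\nabla\Phi$ give $\langle\bar\xi,\bar q\rangle\ge-\eta\|\bar\xi\|\|\tilde\xi\|$. Taking the inner product with $\bar\xi$ yields $\sigma\|\bar\xi\|\le CR$, which proves (7).

*Step 3) Continuation.* Estimate (7) presupposes $\xi\in\ell^2$. We now remove this requirement.

Given any sequence $(\xi_t)_{t\ge0}$, put $x_t=x^*+\xi_t$. Let $y_t^\circ$ follow the inner recursion driven by $x_t$ from $y_0^\circ=y^*(x^*)$. Define
$$
q_t=\alpha\big(F(x_t)-F(x^*)\big),\qquad b_t=\alpha\big(\bar\nabla f(x_t,y_t^\circ)-F(x_t)\big),\qquad\mathcal T\xi=\mathbf G_\sigma(q+b).
$$
By Assumption 2, $q$ has the form required in Lemma 2. By Lemma 1 and $|y_0^\circ-y^*(x_0)|\le|\xi_0|$, we have $\|b\|\le\theta\|D\xi\|$ for $\xi\in\ell^2$. Both facts survive multiplication of $q$ and $b$ by $\tau\in[0,1]$. Hence there is a finite $K$, depending on $\sigma$, such that
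$$
\|\mathcal T\xi\|\le K\|\xi\|,\qquad\|\xi\|\le K\|\xi+\tau\mathcal T\xi\|\qquad(\xi\in\ell^2,\ 0\le\tau\le1).
$$

The map $\mathcal T$ is strictly causal. So $\xi+\tau\mathcal T\xi=r$ has a unique solution, which depends causally on $r$. Call $\tau$ *good* if $r\in\ell^2$ implies $\xi\in\ell^2$. Clearly $0$ is good.

If $\tau$ is good, truncating $r$ after time $T$ shows that $\|\xi\|_T\le K\|\xi+\tau\mathcal T\xi\|_T$ for every sequence $\xi$. Causality also gives $\|\mathcal T\xi\|_T\le K\|\xi\|_T$. For $|\tau'-\tau|\le1/(2K^2)$, it follows that $\|\xi\|_T\le2K\|\xi+\tau'\mathcal T\xi\|_T$, so $\tau'$ is good. After finitely many such steps, $1$ is good.

*Step 4) Removing $\sigma$.* Run the algorithm with (2) replaced by
$$
\xi=\big((1-\sigma)^t\xi_0\big)_{t\ge0}-\alpha\mathbf G_\sigma p,\qquad\xi_0=x^0-x^* .
$$
Write $\alpha p_t=\alpha F(x^*)+q_t+b_t+b_t'$. Contraction of the inner step gives $|b_t'|\le\eta(1-\beta)^t|y_0-y^*(x^*)|$. Then $\xi+\mathcal T\xi=r$, where
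$$
r=\big((1-\sigma)^t\xi_0\big)_{t\ge0}-\mathbf G_\sigma\big(b'+\alpha F(x^*)\big).
$$
Since $F(x^*)$ has average zero, $r\in\ell^2$ and
$$
R\le|\xi_0|+(1+2/\gamma)\|b'\|+\alpha\gamma^{-3/2}|F(x^*)| .
$$
Steps 2 and 3 therefore bound $\|D\xi\|$ and $\|\tilde\xi\|$ uniformly in $\sigma$. Each iterate is continuous in $\sigma$, and $\sigma=0$ is INTERACT. So the same bounds hold for the increments and the disagreement of INTERACT.

Lemma 1 now bounds $\|e\|$. The proof is completed by
$$
\|\nabla\ell(\bar x_t)\|\le\|\bar x_{t+1}-\bar x_t\|/\alpha+L|\tilde x_t|+L|e_t| .\qquad∎
$$

**Remark 1.** With exact inner solves, $b=0$. Step 2 then needs only $\eta\Lambda<1$ for some small $\varphi>0$, so $\alpha L<1/24$ suffices on every network.

The same holds for quadratic $g_i$ if the inner step includes the correction $-[\nabla^2_{yy}g_i]^{-1}\nabla^2_{yx}g_i\,(x_{i,t+1}-x_{i,t})$ of [16]. In that case $|e_t|\le(1-\beta)^t|e_0|$, and the whole lag can be placed in $b'$.

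## 5 Divergence of Single-Loop Protocols

### 5.1 Protocol and Instance Description

**1) Protocols:** A *protocol* is a ratio $G(z,\nu)=P_1/P_2$ of real polynomials such that $P_2$ is monic in $z$, $\deg_zP_1<\deg_zP_2$, and $G(z,1)=1/(z-1)$. It updates $x$ by (2) and $y$ as in (1).

A protocol is *exact* if $G(1,\nu)=0$ for all but finitely many $\nu$. This is what is needed for constant, unequal local gradients to leave no lasting disagreement. Gradient tracking and EXTRA are exact, as are their versions with a fixed number of gossip steps. So is NIDS, or exact diffusion:
$$
x_{t+1}=M\big(2x_t-x_{t-1}-\alpha(p_t-p_{t-1})\big),\qquad G=\frac{\nu(z-1)}{z^2-2\nu z+\nu}.
$$

**2) Instances:** In this section $m\ge2$ and $M$ is circulant, as on a ring. Then $\lambda$ has an eigenvector $v\in\mathbb C^m$ with $|v_i|=1$ and $\sum_iv_i=0$.

Let $x,y\in\mathbb C^2\cong\mathbb R^4$, with the real inner product. For a Hermitian $2\times2$ matrix $H$ and $h\in\mathbb C$, put $U_i=\operatorname{diag}(1,v_i)$ and
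$$
g_i=\tfrac12\|y\|^2-\langle x,y\rangle,\qquad f_i=\tfrac1{2\alpha}\langle x,U_iHU_i^{-1}x\rangle+\langle x,h(y-x)\rangle .\tag{8}
$$
Then $y_i^*(x)=x$, the first term of $f_i$ is $\ell_i$, and $\bar\nabla f_i=\nabla\ell_i(x)+h(y-x)$. The Hessian of $\ell$ is $\operatorname{diag}(H_{11},H_{22})/\alpha$. So Assumption 1 holds if
$$
\|H\|\le\alpha L,\qquad |h|\le L,\qquad H_{11},H_{22}>0.
$$

These instances do not have the bounded $\nabla_yf_i$ assumed in [1]. The analysis of INTERACT uses that bound only to derive Lipschitz constants, and it is not needed when $g_i$ is quadratic.

### 5.2 Divergence Results

We say that a run *diverges* if $\mathfrak M_t$ is unbounded. We call an instance *benign* if it satisfies Assumption 1 and all the $\ell_i$ are strongly convex quadratics with a common minimizer.

**Theorem 3.** On every circulant network:

- (a) If $\alpha L>\min\{\beta,\ 2(\beta^2\gamma)^{1/3}+\frac32\gamma\}$, then INTERACT diverges on a benign instance.
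- (b) If $\alpha L\ge5\gamma$, then INTERACT diverges on an instance satisfying Assumption 1.

**Theorem 4.** For every exact protocol there are $c,\gamma_0>0$ with the following property. On every circulant network with $\gamma\le\gamma_0$, and for every $\beta$, the protocol diverges on a benign instance whenever $\alpha L\ge\gamma^c$. For NIDS, $\alpha L>2(\gamma+\beta\sqrt\gamma)/(1-\gamma)$ suffices.

**Corollary 2 (tightness).** Fix a circulant network.

- (a) Let $(0,\alpha^*)$ be the largest such interval of step sizes on which INTERACT has $\sum_t\mathfrak M_t<\infty$ for all instances satisfying Assumptions 1 and 2. Then $\alpha^*L=\Theta(\min\{\beta,(\beta^2\gamma)^{1/3}\})$, and
$$
\alpha^*L=(2+o(1))(\beta^2\gamma)^{1/3}\qquad\text{as }\gamma/\beta\to0 .
$$
- (b) Under Assumption 1 alone, the least $C$ for which some constant step sizes guarantee $\sum_t\mathfrak M_t\le C\mathfrak B_0$ is $\Theta(L(\kappa+1/\gamma))$.

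**Remark 2.** Take $\alpha L=\beta/25$ and the instance of Theorem 3(a) on a long ring. By Theorem 1, every agent running alone converges to the common minimizer, and so does a fully mixed network. By Remark 1, the ring also converges with exact inner solves. With one inner step, the ring diverges. This answers the question of Section 1.

**Remark 3.** Informally, unequal curvatures couple the network average to the slowest disagreement mode. The resulting oscillation has frequency $\delta\gamma$ and damping about $2\gamma\delta^2+\gamma^2/(\alpha L)$, where the instance determines $\delta$. The lag can supply negative damping up to $\alpha L/\beta$ times the frequency. The worst $\delta$ gives $(\alpha L)^3=8\beta^2\gamma$.

### 5.3 Proofs of the Divergence Results

Fix a protocol. Let $s\ne0$ satisfy $\operatorname{Re}s\ge0$, so that $|1+s|>1$. Suppose that $Z=1/G(1+s,\lambda)$ is finite and nonzero, and put $A=\operatorname{diag}(s,Z)$.

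*Step 1) A test for divergence.* We claim that instance (8) diverges if $H_{11}>0$, $H_{21}\ne0$, and the matrix
$$
K=A+H+\rho I,\qquad\rho=-\frac{\alpha hs}{s+\beta},
$$
is singular.

Start from $x^0=(1,0)$ and $y_0=0$. By induction, $x_{i,t}=U_i\xi_t$ for a sequence $\xi_t\in\mathbb C^2$. The inner step gives $\hat y_i=\beta\hat x_i/(z-1+\beta)$. So (2) becomes
$$
\hat\xi+\operatorname{diag}\Big(\frac1{z-1},G(z,\lambda)\Big)\Big(H-\frac{\alpha h(z-1)}{z-1+\beta}I\Big)\hat\xi=\frac z{z-1}\binom10 .
$$
If $\xi$ were bounded, $\hat\xi$ would be analytic in $|z|>1$. Evaluating at $z=1+s$ would then put $(1,0)^\top$ in the range of $K$. But $K$ has rank one, and its first column has the nonzero second entry $H_{21}$. Hence $\xi$ is unbounded. So is
$$
\mathfrak M_t\ge(H_{11}/\alpha)^2|\xi_t^{(1)}|^2+L^2|\xi_t^{(2)}|^2.
$$

*Step 2) Making the instance benign.* Let $\tau\in(0,1)$, $k>0$ and $\zeta=(1-\tau)s+\tau Z$. We claim that some benign instance diverges if
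$$
\alpha L>\max\Big\{k+\frac{\tau(1-\tau)|s-Z|^2}k,\ \ |\zeta+k|\,\Big|1+\frac\beta s\Big|\Big\}.\tag{9}
$$
Put $X=(\sqrt{1-\tau},\sqrt\tau)^\top$ and $Y=((\zeta+k)I-A)X$. With $\mathsf H$ denoting the conjugate transpose,
$$
Y^{\mathsf H}X=k,\qquad\|Y\|^2=k^2+\tau(1-\tau)|s-Z|^2 .
$$
Since (9) is strict, we may perturb $k$ so that both entries of $Y$ are nonzero. For small $\mu>0$, set
$$
H=YY^{\mathsf H}/k+\mu I,\qquad\rho=-(\zeta+k+\mu),\qquad h=-\rho(1+\beta/s)/\alpha .
$$
Then $H\succ0$, $H_{21}\ne0$ and $KX=0$. By (9), $\|H\|\le\alpha L$ and $|h|\le L$. Step 1 applies.

*Step 3) Proof of Theorem 3.* For INTERACT, $Z=s+2\gamma+\gamma^2/s$.

(a) Suppose first that $\alpha L>\beta$. Choose real $0<\mu\ll s\ll\beta$ so that $\alpha h=(1+\mu/s)(s+\beta)\le\alpha L$. Give all agents the real scalar version of (8) with $\ell_i=\mu x^2/(2\alpha)$. From $x^0=1$ and $y_0=0$,
$$
\Big(z-1+\mu-\frac{\alpha h(z-1)}{z-1+\beta}\Big)\hat x=z .
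$$
The bracket vanishes at $z=1+s$, so the run diverges.

Otherwise $2(\beta^2\gamma)^{1/3}+\frac32\gamma<\alpha L\le\beta$, and so $\gamma<\beta$. Take
$$
\delta=\tfrac12(\gamma/\beta)^{1/3},\qquad s=\mathrm i\delta\gamma,\qquad\tau=\delta^2,\qquad k=2\gamma\delta^2 .
$$
Then $\zeta=2\gamma\delta^2$ and $|s-Z|^2=\gamma^2(4+\delta^{-2})$. The first term in (9) equals
$$
\frac\gamma{2\delta^2}+\frac32\gamma=2(\beta^2\gamma)^{1/3}+\frac32\gamma .
$$
The second is at most $4\delta\beta+4\gamma\delta^2\le2(\beta^2\gamma)^{1/3}+\gamma$. Thus (9) holds.

(b) Take $h=0$ and $s=\gamma$, so that $Z=4\gamma$. Let $H_{11}=H_{22}=\gamma$ and $H_{12}=H_{21}=\sqrt{10}\,\gamma$. Then $\|H\|<5\gamma$ and $\det K=0$, so Step 1 applies. ∎

*Step 4) Proof of Theorem 4.* For NIDS, $Z=(s^2+2\gamma s+\gamma)/(\lambda s)$. At $s=\mathrm i\sqrt\gamma$ this equals $2\gamma/(1-\gamma)$. Letting $\tau\to1$ and then $k\to0$ in (9) gives the stated condition.

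For a general exact protocol, expand $P_1$ and $P_2$ in the monomials $s^j\gamma^n$, where $z=1+s$ and $\nu=1-\gamma$. For $\chi>0$, let $\psi_l(\chi)$ be the least value of $j\chi+n$ over the monomials of $P_l$. The function $\psi=\psi_1-\psi_2$ is continuous and piecewise affine, with integer slopes.

Since $G(z,1)=1/(z-1)$, we have $\psi(\chi)=-\chi$ for small $\chi$. By exactness, $s$ divides $P_1$ to a higher power than it divides $P_2$, so $\psi(\chi)\to+\infty$ as $\chi\to\infty$. Hence there is a $\chi$, which is a corner of neither $\psi_l$, with $\psi(\chi)<0$ and $j:=\psi'(\chi)\ge1$.

At this $\chi$, each polynomial has a single dominant monomial. For $s=w\gamma^\chi$ with $|w|=1$, we get
$$
G(1+s,1-\gamma)=c_0w^j\gamma^{\psi(\chi)}\big(1+O(\gamma^{c_1})\big)
$$
with real $c_0\ne0$ and $c_1>0$. Choose $w=1$ if $c_0<0$, and $w=e^{\mathrm i\pi/(j+1)}$ if $c_0>0$. Then $\operatorname{Re}s\ge0$. After decreasing $c_1$,
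$$
|s|+|Z|+\Big|\frac s{|s|}+\frac Z{|Z|}\Big|=O(\gamma^{c_1}).
$$
Now take $\tau=|s|/(|s|+|Z|)$ and $k=\tau|Z|\gamma^{c_1/2}$. Then
$$
\zeta=\tau|Z|\Big(\frac s{|s|}+\frac Z{|Z|}\Big)=o(k),\qquad\tau(1-\tau)|s-Z|^2\le|s||Z|,\qquad k\le|s|\gamma^{c_1/2}.
$$
Both terms in (9) are therefore $O(\gamma^{c_1/2})$, uniformly in $\beta\le1$. The theorem follows with $c=c_1/3$. ∎

*Step 5) Proof of Corollary 2.* The order in (a) follows from Theorems 2 and 3(a). For fixed $c<2$, condition (4) holds for all $\alpha L\le c(\beta^2\gamma)^{1/3}$ once $\gamma/\beta$ is small. Also $\gamma=o((\beta^2\gamma)^{1/3})$ in this limit. This gives the constant $2$.

The upper bound in (b) is Theorem 1. For the lower bound, Theorem 3 forces $\alpha L\le\min\{1/\kappa,5\gamma\}$. Give every agent the scalar inner function of (8), and let $f_i(x,y)$ be the $L$-smooth Huber function of $x$ with slope $1$. Start from $x^0=y_0=S>1/L$. Then $\mathfrak B_0\le S+1/L$, while $\mathfrak M_t\ge1$ for all $t\le(S-1/L)/\alpha$. Letting $S\to\infty$ gives $C\ge1/\alpha$. ∎

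## 6 Conclusion

A lagging private inner variable can drive an oscillation of the consensus protocol, even when every hyperobjective is strongly convex. For INTERACT, the resulting threshold is $\alpha L\sim2(\beta^2\gamma)^{1/3}$, and no exact linear protocol is free of the effect. Without convexity, the inner condition number and the inverse spectral gap enter the tight rate additively.

The convex result locates the stability boundary; it does not claim that the largest stable step is the fastest one. Our lower bounds are proved for circulant networks, and all results concern deterministic gradients. Two questions remain open: whether a fixed exact protocol can improve the exponent $1/3$, and whether a corrected inner step gives network independence for nonquadratic inner problems.
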